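\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\hu}{\hat{\bm u}}
\newcommand{\Sc}{\dot S_{\rm c}}
\newcommand{\De}{D_{\rm eff}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Non-perturbative dissipation-accuracy tradeoffs\\ for a self-steering active particle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A microswimmer that corrects its course pays for its accuracy with dissipation. So far, this tradeoff has been computed for particular steering policies and within gradient expansions. Here, we treat it without approximation for a two-dimensional active Brownian particle of constant speed, in steady state and without external flow, allowing the torque to depend arbitrarily on position and heading. For a straight target path we obtain the Pareto front in closed form, up to an additive error of order $\Pe^{-2}$ that is uniform in the P\'eclet number $\Pe$ and in the dissipation budget. For a point target we determine the front up to absolute constants. In both geometries we find the exact accuracy floor and the rate at which it can be approached. Finally, we prove a lower bound conjectured by Cocconi, Mahault and Piro for all bounded torques, with an explicit correction linear in the maximal torque, and show that it fails when the torque is unrestricted. The lower bounds also hold for agents with Markovian sensors or memory driven by independent noise.
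\end{abstract}

\section{Introduction}

Cells and micro-machines use feedback to stay near a set point, and the free energy they consume limits how well they can do so~\cite{Lan}. Stochastic thermodynamics turns such limits into inequalities~\cite{Seifert}. The best known of these, the thermodynamic uncertainty relation~\cite{TUR}, is useful because it holds whatever the driving forces are. It concerns accumulated currents, however, and does not directly say how close a swimmer can stay to a target.

Cocconi, Mahault and Piro~\cite{CMP} posed this question for an active Brownian particle that aligns, with strength $\tilde\kappa$, to a prescribed direction field called the steering policy. They compared the steering part $\Sc$ of the entropy production rate with the mean squared distance $\sigma^2$ to the target. At leading order in $\tilde\kappa$ and in spatial gradients, and without flow, they found
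\begin{equation}\label{eq:old}
\Sc\sigma^2=6\De\quad\text{(point)},\qquad
\De\le \Sc\sigma^2\le 2\De\quad\text{(path)},
\end{equation}
where $\De=D+\frac12$ and $D=\Pe^{-1}$ is the inverse P\'eclet number. The first relation is for the policy that points straight at the target. The second is for the adaptive aligning policy (AAP) of Ref.~\cite{Piro}. They conjectured that the path inequalities extend to a wider class of policies, and gave numerical evidence that AAP is Pareto optimal within their expansion.

The same authors later added an explicit sensor and computed tradeoffs for given policies, using fast-sensing and gradient expansions~\cite{CMP2}. Welker and Pietzonka solved a finite-time localisation problem without feedback~\cite{WP}, and other recent bounds constrain navigation and control by information instead of dissipation~\cite{Olsen,Leighton}. To our knowledge, neither a version of Eq.~\eqref{eq:old} valid for all policies nor the Pareto front of the unapproximated dynamics has been obtained.

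Here, we optimise over all torques that depend on position and heading, in steady state and without flow. Let $\sigma_*^2(S)$ be the least mean squared distance compatible with the budget $\Sc\le S$. Our main result is that, for a straight target path,
\begin{equation}\label{eq:main}
\sigma_*^2(S)=\frac DS+3\left(\frac{D^4}{4S}\right)^{1/3}+O(D^2)
\qquad\text{for all } D,S>0 .
\end{equation}
The error term is nonnegative and its constant is absolute. For a point target, we show that $\sigma_*^2(S)-6D^2$ lies between two absolute multiples of $(1+D)/S$. If the torque is bounded by $\tilde\kappa$, the least value of $\Sc\sigma^2$ is within $\frac32\tilde\kappa$ of $\De$ for a path, and of $4\De$ for a point. The conjectured lower bound is therefore correct in the weak-torque limit. For unrestricted torques, Eq.~\eqref{eq:main} shows that it overestimates the least product by the factor $1+\Pe/2$.

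Section~\ref{s:model} defines the model and the exact identities behind our lower bounds. Sections~\ref{s:point} and~\ref{s:path} treat the point and path targets, Section~\ref{s:weak} treats bounded torques, and Section~\ref{s:disc} discusses what remains open. The appendices construct steady states that match the lower bounds and contain the remaining estimates.

\section{Model setup}\label{s:model}

\subsection{Active Brownian motion with a general steering torque}

Consider a particle with speed $w$, translational diffusivity $D_t$ and rotational diffusivity $D_\theta$. As in Ref.~\cite{CMP}, we measure lengths in units of $w/D_\theta$ and times in units of $1/D_\theta$, so that $D=D_tD_\theta/w^2$ and
\begin{equation}\label{eq:lang}
\dot{\bm r}=\hu(\theta)+\sqrt{2D}\,\bm\zeta,\qquad
\dot\theta=\Omega(\bm r,\theta)+\sqrt2\,\zeta_\theta .
\end{equation}
Here $\hu=(\cos\theta,\sin\theta)$, the $\zeta$'s are independent unit white noises, and we write $\hu_\perp=\partial_\theta\hu$. The model of Ref.~\cite{CMP} is the case $\Omega=-\tilde\kappa\sin[\theta-\theta^*(\bm r)]$. A stationary density $P(\bm r,\theta)$ solves
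\begin{equation}\label{eq:fp}
\hu\cdot\nabla P-D\nabla^2P+\partial_\theta J=0,\qquad
J=\nu P,\qquad \nu=\Omega-\partial_\theta\ln P,
\end{equation}
where $\nabla$ acts on position only. Averages over $P$ are denoted by $\av{\cdot}$.

Let $\bm y\in\mathbb R^n$ be the displacement from the target and $\sigma^2=\av{|\bm y|^2}$. For a point target, $n=2$ and $\bm y=\bm r$. For the target path $y=0$, we have $n=1$ and take $x$ periodic with any period. This includes torques independent of $x$.

By a \emph{steady state} we mean a probability density and a measurable torque that solve Eq.~\eqref{eq:fp} weakly, and for which $\bm y$, $\Omega$, $\nabla\ln P$ and $\partial_\theta\ln P$ have finite second moments. The last two conditions are not restrictive. For constant nondegenerate noise and square-integrable drift, a stationary probability measure has a density with finite Fisher information, and this density is continuous and positive if the drift is locally bounded~\cite{BKRS}. In particular, every policy $\theta^*$ that achieves a finite $\sigma^2$ is included, at every $\tilde\kappa$.

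\paragraph{Entropy production --}
With $\bm J_r=\hu P-D\nabla P$, the entropy production rate is $\dot S=\int(|\bm J_r|^2/D+J^2)/P$~\cite{Seifert}. Expanding the first square and using $\int\hu\cdot\nabla P=0$ gives $\dot S=\Pe+\Sc$, where
\begin{equation}\label{eq:split}
\Sc=T+DF,\qquad T=\av{\nu^2},\qquad F=\av{|\nabla\ln P|^2}.
\end{equation}
The term $T$ is the cost of turning, and $F$ is the positional Fisher information.

This is the same $\Sc$ as in Ref.~\cite{CMP}, where it is defined as the work $\av{\Omega\nu}=T+\int J\partial_\theta\ln P$. Indeed, testing Eq.~\eqref{eq:fp} against $\ln P$ gives $\int J\partial_\theta\ln P=DF$. For locally bounded torques this step is justified by truncating $\ln P$, inserting a spatial cutoff, and removing first the cutoff and then the truncation.

The Pareto front is
\[
\sigma_*^2(S)=\inf\{\sigma^2:\ \text{steady states with }\Sc\le S\}.
\]
Throughout, $C$ denotes a positive absolute constant that may change from line to line, and $X\asymp Y$ means $Y/C\le X\le CY$.

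\subsection{Exact steady-state identities}

Our lower bounds follow from two integrations by parts:
\begin{align}
\av{\hu\cdot\nabla f+D\nabla^2f+\nu\,\partial_\theta f}&=0,\label{eq:test}\\
\av{\nabla\cdot\bm g+\bm g\cdot\nabla\ln P}&=0.\label{eq:score}
\end{align}
In Eq.~\eqref{eq:test}, $f$ is a $C^2$ function that grows at most cubically in $|\bm y|$, while $\nabla f$ and $\nabla^2f$ grow at most quadratically and $\partial_\theta f$ at most linearly. A cutoff at distance $L$ then produces errors of order $\av{|\bm y|^2\mathbf 1_{|\bm y|>L}}$, which vanish as $L\to\infty$. In Eq.~\eqref{eq:score}, $\bm g(\bm r,\theta)$ is smooth with bounded spatial derivatives.

By the Cauchy--Schwarz inequality, these identities bound $T$ and $F$ from below. For example, $\bm g=\bm y$ gives the Cram\'er--Rao inequality, and hence
\begin{equation}\label{eq:cr}
F\sigma^2\ge n^2,\qquad \Sc\sigma^2\ge n^2D.
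\end{equation}
Both devices are standard. The first underlies entropic bounds on currents~\cite{DS}. The closest use of the second that we know of is in feedback cooling, where Fisher information links entropy pumping to the kinetic temperature~\cite{Dechant}. The task here is to find test functions that give the optimal tradeoff, and steady states that prove its optimality.

\paragraph{Sensors and memory --}
Suppose the torque also depends on an internal variable $z$, with jointly Markovian dynamics, noise independent of that in Eq.~\eqref{eq:lang}, and the same moment conditions. The model of Ref.~\cite{CMP2} is an example. The total entropy production $\dot\Sigma$ is then the integral defining $\dot S$, extended over $z$, plus a nonnegative contribution from $z$~\cite{Horowitz}. Integrating the density and currents over $z$ gives a steady state of Eq.~\eqref{eq:fp} with the same $\sigma^2$, whose torque is the conditional mean of $\Omega$ given $(\bm r,\theta)$. Since $(\int J\,dz)^2/\int P\,dz\le\int J^2/P\,dz$, and likewise for $\bm J_r$, this reduced state has $\Sc\le\dot\Sigma-\Pe$. All lower bounds in Theorems~\ref{t:point}--\ref{t:weak} therefore hold with $\dot\Sigma-\Pe$ in place of $\Sc$.

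\section{Localisation around a point target}\label{s:point}

We begin with the point target, for which Eq.~\eqref{eq:old} predicts a variance inversely proportional to the dissipation. This scaling holds on the exact front at every budget, once a floor is subtracted.

\begin{theorem}\label{t:point}
For a point target and all $D,S>0$,
\begin{equation}\label{eq:p1}
6D^2+\frac{1+D}{2S}\le\sigma_*^2(S)\le 6D^2+C\,\frac{1+D}{S}.
\end{equation}
Moreover,
\begin{equation}\label{eq:p2}
\sigma_*^2(S)\ge 4D^2+\frac{(\sqrt D+\sqrt{1+D})^2}{S},
\end{equation}
\begin{equation}\label{eq:p3}
\limsup_{S\to0}S\sigma_*^2(S)\le\min\{4D+2,\ (1+2\sqrt D)^2\}.
\end{equation}
\end{theorem}

\begin{proof}
Introduce the body-frame coordinates $\xi=\bm r\cdot\hu$ and $\eta=\bm r\cdot\hu_\perp$, which satisfy $\partial_\theta\xi=\eta$ and $\partial_\theta\eta=-\xi$. Equation~\eqref{eq:test} with $f=r^2/2$ and $f=\xi$ gives $\av\xi=-2D$ and $\av{\nu\eta}=-1$. Equation~\eqref{eq:score} with $\bm g=\eta\hu_\perp$ and $\bm g=(\xi+2D)\hu$ bounds the two orthogonal components of $\nabla\ln P$. Thus
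\begin{equation}\label{eq:pTF}
T\ge\frac1{\av{\eta^2}},\qquad
F\ge\frac1{\av{\eta^2}}+\frac1{\av{(\xi+2D)^2}} .
\end{equation}
Since $\av{\eta^2}+\av{(\xi+2D)^2}=\sigma^2-4D^2$, one more use of Cauchy--Schwarz gives Eq.~\eqref{eq:p2}.

Next, let $\psi$ be the angle between $\hu$ and $\bm r$. The function $f=r^3/3+3Dr^2/2$ has $\nabla^2f=3r+6D$, so Eq.~\eqref{eq:test} becomes
\begin{equation}\label{eq:pfloor}
\sigma^2-6D^2=\av{(r^2+3Dr)(1+\cos\psi)}.
\end{equation}
As $\eta^2=r^2\sin^2\psi\le2r^2(1+\cos\psi)$, we have $\av{\eta^2}\le2(\sigma^2-6D^2)$. Together with $\Sc\ge(1+D)/\av{\eta^2}$, this proves the lower bound in Eq.~\eqref{eq:p1}. The upper bound is proved in Appendix~\ref{a:point}, and Eq.~\eqref{eq:p3} in Appendix~\ref{a:dilate}.
\end{proof}

The best accuracy at unlimited cost is thus exactly $\sigma^2=6D^2$, or $6(D_t/w)^2$ in dimensional units. This is consistent with the saturation of the variance seen at large $\tilde\kappa$ in the simulations of Ref.~\cite{CMP}.

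At small budgets, Eqs.~\eqref{eq:p2} and~\eqref{eq:p3} nearly fix the coefficient of $1/S$. The ratio of the two coefficients is largest at $D=1/16$, where it is below $1.38$, and it tends to one both as $\Pe\to0$ and as $\Pe\to\infty$. The optimal coefficient is smaller than $6\De$ by a factor of at least $3/2$, and this factor tends to $3$ at large $\Pe$. In that limit the saving is achieved by orbiting the target.

\section{Navigation along a target path}\label{s:path}

A path offers an option that a point does not. The swimmer can hold its heading almost parallel to the target, which suppresses the active part of its transverse diffusion. It cannot do so completely, because some transverse swimming is needed to undo thermal displacements. The balance between these two effects determines the front.

\subsection{The Pareto front}

\begin{theorem}\label{t:path}
For a straight target path, let
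\[
\Phi(S)=\frac DS+3\left(\frac{D^4}{4S}\right)^{1/3}.
\]
Then, for all $D,S>0$,
\begin{equation}\label{eq:front}
\Phi(S)\le\sigma_*^2(S)\le\Phi(S)+CD^2 .
\end{equation}
In particular, $\sigma_*^2(S)=\Phi(S)\,[1+O((S/\Pe^2)^{1/3})]$, uniformly in $\Pe$.
\end{theorem}

\begin{proof}
Write $s=\sin\theta$ and $m=\av{s^2}$. Equation~\eqref{eq:test} with $f=y^2/2$ gives $\av{ys}=-D$, so $m>0$. We remove this correlation by setting
\[
Y=y+\frac Dm s,\qquad \av{Y^2}=\sigma^2-\frac{D^2}{m}.
\]
The function $f=ys+Ds^2/(2m)$ has $\hu\cdot\nabla f=s^2$, $\nabla^2f=0$ and $\partial_\theta f=Y\cos\theta$. Equations~\eqref{eq:test} and~\eqref{eq:score} then give
\[
\av{\nu Y\cos\theta}=-m,\qquad \av{Y\partial_y\ln P}=-1 .
\]
Hence $T\ge m^2/\av{Y^2}$ and $F\ge1/\av{Y^2}$. By Eq.~\eqref{eq:split}, every steady state with $\Sc\le S$ obeys
\begin{equation}\label{eq:mbound}
\sigma^2\ge\frac DS+\frac{m^2}{S}+\frac{D^2}{m}.
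\end{equation}
The right-hand side is smallest at $m=(D^2S/2)^{1/3}$, where it equals $\Phi(S)$. Appendix~\ref{a:path} constructs exact steady states that reach this value to within $CD^2$.
\end{proof}

The front has two regimes. As $S\to0$ at fixed $\Pe$, we find $S\sigma_*^2\to D$. The infimum of $\Sc\sigma^2$ is therefore exactly $\Pe^{-1}$, and the active contribution $\frac12$ to $\De$ can be avoided altogether. For a fast swimmer there is also a wide window in which the second term of $\Phi$ dominates:
\begin{equation}\label{eq:six}
S\simeq\frac{27}{4}\,\frac{1}{\Pe^4\sigma_*^6},\qquad \Pe^{1/2}\ll S\ll\Pe^2 .
\end{equation}
In this window, halving the distance to the path multiplies the minimal cost by $64$, whereas Eq.~\eqref{eq:old} would suggest a factor of $4$. The window contains the natural operating point $S=\Pe$, where steering and propulsion cost the same.

For $S\ll\Pe^2$, the heading in the states of Appendix~\ref{a:path} is concentrated around a direction whose slope is proportional to $-y$. This resembles AAP near the path, but in the regime of strong alignment.

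\subsection{Approach to the accuracy floor}

At large budgets the error term in Eq.~\eqref{eq:front} cannot be dropped, because the variance saturates. Taking $f=|y|^3/3+Dy^2$ in Eq.~\eqref{eq:test} gives the analogue of Eq.~\eqref{eq:pfloor},
\begin{equation}\label{eq:lfloor}
\sigma^2-2D^2=\av{(y^2+2D|y|)(1+\sin\theta\,\sgn y)} .
\end{equation}
The next result describes this remaining part of the front.

\begin{theorem}\label{t:floor}
For a straight target path, all $D>0$ and all $S\ge\Pe^2+\Pe$,
\begin{equation}\label{eq:near}
\sigma_*^2(S)-2D^2\asymp\left(\frac DS\right)^{2/3}+\frac1{S^2}.
\end{equation}
\end{theorem}

The upper bound is proved in Appendix~\ref{a:layer} and the lower bound in Appendix~\ref{a:lower}. Near the floor, the swimmer must point at the path and reverse its heading within a thin layer whenever it crosses. At fixed $\Pe$, the cost of these reversals diverges as $(\sigma^2-2D^2)^{-3/2}$. This is faster than the divergence $(\sigma^2-6D^2)^{-1}$ found for a point target.

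\section{Steering with a bounded torque}\label{s:weak}

We now return to the regime of Eq.~\eqref{eq:old}. A weak torque cannot hold the heading fixed, and this restores the active contribution to $\De$. No assumption on the spatial smoothness of the policy is needed.

\begin{theorem}\label{t:weak}
For both targets and all $D,\tilde\kappa>0$, the infimum over steady states with $|\Omega|\le\tilde\kappa$ satisfies
\begin{equation}\label{eq:weak}
n^2\De-\tfrac32\tilde\kappa\ \le\ \inf\Sc\sigma^2\ \le\ n^2\De .
\end{equation}
\end{theorem}

\begin{proof}
The upper bound is proved in Appendix~\ref{a:dilate}. By Eq.~\eqref{eq:cr}, the lower bound follows once we show $T\sigma^2\ge n^2/2-\frac32\tilde\kappa$. For a bounded torque, stationarity can be written as
\begin{equation}\label{eq:gen}
\av{\hu\cdot\nabla f+D\nabla^2f+\Omega\,\partial_\theta f+\partial_\theta^2f}=0,
\end{equation}
where $f$ and its derivatives may grow quadratically.

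For the point target, $f=\xi$ gives $1+2D=-\av{\Omega\eta}\le\tilde\kappa\sigma$. Hence $D\le(1+2D)^2/8\le\tilde\kappa^2\sigma^2/8$. The choice $f=\xi^2/2$ then gives
\[
\av{\eta^2-\xi^2}=D-\av{\Omega\xi\eta}\le\left(\frac{\tilde\kappa^2}8+\frac{\tilde\kappa}2\right)\sigma^2 .
\]
Thus $2\av{\eta^2}\le e^{\tilde\kappa/2}\sigma^2$, and Eq.~\eqref{eq:pTF} yields $T\sigma^2\ge2e^{-\tilde\kappa/2}\ge2-\tilde\kappa$.

For the path, the claim is trivial unless $\tilde\kappa\le1/3$. With $m=\av{\sin^2\theta}$, the choices $f=\cos2\theta$ and $f=y\sin\theta$ give
\[
|1-2m|\le\tilde\kappa/2,\qquad m+D=-\av{\Omega y\cos\theta}\le\tilde\kappa\sigma .
\]
It follows that $m\ge5/12$, that $\sqrt m\le\tilde\kappa\sigma/\sqrt m\le1.55\,\tilde\kappa\sigma$, and that $D\le(m+D)^2/(4m)\le\sigma^2/15$. Taking $f=y^2\cos2\theta$, we obtain
\[
4\av{y^2\cos2\theta}\le2\sigma\sqrt m+D\tilde\kappa+2\tilde\kappa\sigma^2\le5.2\,\tilde\kappa\sigma^2 .
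\]
Finally, Eq.~\eqref{eq:test} with $f=y\sin\theta$ gives $\av{\nu y\cos\theta}=-m$, so
\[
T\sigma^2\ge\frac{m^2\sigma^2}{\av{y^2\cos^2\theta}}\ge\frac{1-\tilde\kappa}{2(1+1.3\,\tilde\kappa)}\ge\frac12-\frac32\tilde\kappa. \qedhere
\]
\end{proof}

For $n=1$, this establishes the lower bound conjectured in Ref.~\cite{CMP} for the full dynamics, with an error that vanishes as $\tilde\kappa\to0$ uniformly over policies.

The upper bound $2\De$, in contrast, does not extend to all even convex pseudo-potentials $U$ with $|U'|\le1$. The reduced description of Ref.~\cite{CMP} has density proportional to $e^{-U/\ell}$, with $\ell=2\De/\tilde\kappa$, and $\Sc=\De\av{U''}/\ell$. For $U=\max(|y|-L,0)$ it gives $\Sc=\De/[\ell(L+\ell)]$ and $\sigma^2\ge L^3/[3(L+\ell)]$. The product is unbounded as $L\to\infty$.

\section{Discussion and conclusion}\label{s:disc}

We have derived dissipation-accuracy bounds for a self-steering particle that hold for every steering policy and every alignment strength, and we have matched them with exact steady states. The picture that emerges depends on both the actuator and the target. Weak torques lead to a tradeoff governed by $\De$. Stronger torques allow a swimmer on a path to remove the active part of this diffusivity, and at large $\Pe$ they open the regime~\eqref{eq:six}. At the largest budgets, accuracy is limited by the length $D_t/w$.

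Several questions remain. We have not optimised the constants denoted by $C$, and the small-budget coefficient for a point target is only bracketed at intermediate $\Pe$. Our lower bounds cover the sinusoidal torques of Ref.~\cite{CMP}, but the matching constructions use more general torques, so we do not claim that AAP itself attains the front. As in Ref.~\cite{CMP}, these constructions carry no separate sensing cost, and a given physical sensor may keep an agent well away from the front~\cite{CMP2}. External flows and curved paths are not treated here. It would be interesting to know whether they too admit a front in closed form.

\appendix

\section{Exact steady states with prescribed heading statistics}\label{a:constr}

We prescribe the density and deduce the control, as is done for time-dependent traps in Ref.~\cite{Baldovin}. Any pair $(P,J)$ with $P>0$ that solves the first equation in~\eqref{eq:fp} is stationary for the torque $\Omega=J/P+\partial_\theta\ln P$.

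In this appendix and the next, we rescale $\bm r\to D\bm r$ and $\nu\to\nu/D$. This sets $D=1$ in the first equation of~\eqref{eq:fp} and in Eqs.~\eqref{eq:test}, \eqref{eq:pfloor} and~\eqref{eq:lfloor}. With $T$, $F$ and $V=\av{|\bm y|^2}$ computed in the new units, we have $\sigma^2=D^2V$, and the budget constraint reads
\begin{equation}\label{eq:budget}
T+DF\le B,\qquad B=D^2S .
\end{equation}

\subsection{The general scheme}

Let $\bm K(\bm y)$ be a $C^2$ planar vector field whose component along the target, if any, is constant. Write $K=|\bm K|$ and let $\phi\in[-\pi,\pi]$ be the angle from $\bm K$ to $\hu$. We use the von Mises density $q\propto e^{\bm K\cdot\hu}=e^{K\cos\phi}$, and denote averages over $q$ by an overbar.

Set $c_0(K)=\overline{\cos\phi}$ and $h(K)=\overline{\sin^2\phi}$. Integration by parts gives $c_0=Kh$. The function $c_0$ increases, because its derivative is a variance. The function $h$ decreases: folding $q$ onto $[0,\pi/2]$ shows that $h'$ is the covariance of the increasing function $\sin^2\phi$ with the decreasing function $\cos\phi\tanh(K\cos\phi)$.

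Let $\bm s$ be the component of $\hu$ normal to the target and $\tilde{\bm s}=\bm s-\bar{\bm s}$. We take
\begin{equation}\label{eq:ansatz}
P=\rho(\bm y)\,q,\qquad \nabla\ln\rho=\bar{\bm s}.
\end{equation}
In each case below, $\bar{\bm s}$ is one-dimensional or radial and points inwards, and its modulus tends to one at infinity. Hence $\rho$ exists and decays exponentially.

Define $H=(\hu\cdot\nabla P-\nabla^2P)/P$. Equation~\eqref{eq:ansatz} gives $\rho\bar H=\nabla\cdot(\rho\bar{\bm s}-\nabla\rho)=0$, so that $\partial_\theta J=-HP$ has a periodic solution. Let $M_{ij}=\partial_iK_j$, and let $\doteq$ denote equality up to a term independent of $\theta$. Differentiating Eq.~\eqref{eq:ansatz}, we find $\nabla\ln P=\bar{\bm s}+M\tilde{\bm s}$ and
\begin{equation}\label{eq:FH}
F=\av{|\bar{\bm s}|^2+|M\tilde{\bm s}|^2},\qquad
H\doteq(\tilde{\bm s}-M\tilde{\bm s})\cdot(\bar{\bm s}+M\tilde{\bm s})-\nabla^2\bm K\cdot\tilde{\bm s}.
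\end{equation}
The following estimate controls the angular current.

\begin{lemma}\label{l:vm}
Let $\Lambda=1+K$ and $W=1+\sqrt\Lambda\,|\phi|$. Then $\overline{W^8}\le C$. If $\bar R=0$ and $R\doteq R_0$ with $|R_0|\le AW^4$, then $j_R(\phi)=\int_{-\pi}^\phi Rq$ is periodic and
\[
|j_R|\le CA\Lambda^{-1/2}W^4q,\qquad \|R\|^2:=\int_{-\pi}^{\pi}\frac{j_R^2}{q}\le\frac{CA^2}{\Lambda}.
\]
\end{lemma}

\begin{proof}
For $0\le\phi\le\chi\le\pi$,
\[
\cos\phi-\cos\chi=2\sin\frac{\chi+\phi}2\sin\frac{\chi-\phi}2\ge2\sin^2\frac{\chi-\phi}2\ge\frac{2(\chi-\phi)^2}{\pi^2}.
\]
Therefore $q(\chi)\le Cq(\phi)e^{-2\Lambda(\chi-\phi)^2/\pi^2}$. Also $q(\chi)\ge q(0)e^{-K\chi^2/2}$, so normalisation forces $q(0)\le C\sqrt\Lambda$. Taking $\phi=0$ proves the moment bound, and hence $|R|=|R_0-\bar R_0|\le CAW^4$.

For $\phi\ge0$, write $j_R=-\int_\phi^\pi Rq$ and use $W(\chi)\le W(\phi)[1+\sqrt\Lambda(\chi-\phi)]$. The remaining Gaussian integral is at most $C\Lambda^{-1/2}$. The case $\phi<0$ is symmetric, and the last bound follows from $\overline{W^8}\le C$.
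\end{proof}

Writing $\tilde c=\cos\phi-c_0$, we deduce
\begin{equation}\label{eq:sizes}
|\sin\phi|\le\frac W{\sqrt\Lambda},\qquad 1-c_0\le\frac C\Lambda,\qquad |\tilde c|\le\frac{CW^2}\Lambda,\qquad h\ge\frac1{C\Lambda}.
\end{equation}
The last bound uses $h=c_0/K$ for large $K$ and monotonicity otherwise. Unless stated otherwise we choose $J=-\rho j_H$, for which $T=\av{\|H\|^2}$. All fields $\bm K$ below grow polynomially, and $|\partial_\theta\ln P|\le K$. Our estimates therefore also show that the resulting torques are locally bounded and meet the moment conditions of Section~\ref{s:model}.

\subsection{Attaining the front for a target path}\label{a:path}

We prove the upper bound in Theorem~\ref{t:path}. Take $\bm K=(a,-\gamma y)$ with $0<\gamma\le2$ and $a\ge a_0$, where $a_0$ is a large absolute constant. Put
\[
h_a=h(a),\qquad \mu=(1+\gamma)h_a .
\]
By Eq.~\eqref{eq:sizes}, $ah_a\ge1-C/a\ge\frac12$, and so $1/a\le2\mu$.

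\paragraph{Fisher information --}
Here $M=-\gamma$, $\bar s=-\gamma y\,h(K)$ and $\partial_y\bar s=-\gamma\overline{\tilde s^2}$. Since $h$ decreases, $\overline{\tilde s^2}=h(K)+\gamma^2y^2h'(K)/K\le h_a$. Integrating by parts with $\rho'=\bar s\rho$ gives $\av{\bar s^2}=-\av{\partial_y\bar s}\le\gamma h_a$. By Eq.~\eqref{eq:FH},
\begin{equation}\label{eq:Fb}
F\le\gamma h_a+\gamma^2h_a=\gamma\mu .
\end{equation}

\paragraph{Variance --}
Since $c_0$ increases, $Kh(K)\ge ah_a$, and therefore
\[
\gamma h_a|y|\le|\bar s|\,\frac Ka\le|\bar s|\left(1+\frac{\gamma^2y^2}{2a^2}\right).
\]
We multiply by $|y|$ or $|y|^3$ and use $\av{|y|^{2k+1}|\bar s|}=(2k+1)\av{y^{2k}}$, which again follows from $\rho'=\bar s\rho$. This gives
\[
\gamma h_aV\le1+\frac{3\gamma^2}{2a^2}V,\qquad
\gamma h_a\av{y^4}\le3V+\frac{5\gamma^2}{2a^2}\av{y^4}.
\]
As $\gamma^2/a^2\le(2\gamma/a)\gamma h_a$, the last term of each inequality can be absorbed when $a_0$ is large. We obtain $\av{y^4}\le Ca^2/\gamma^2$ and
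\begin{equation}\label{eq:Vb}
V\le\frac{1+C\gamma/a}{\gamma h_a}\le\frac1{\gamma\mu}+\frac1\mu+C .
\end{equation}

\paragraph{Turning cost --}
To keep the sharp constant, we write the leading part of the current explicitly. Let $(\alpha,\beta)=\bm K/K$, so that $\bar s=\beta c_0$ and $\tilde s=\alpha\sin\phi+\beta\tilde c$. The bound on $\av{y^4}$ gives $\av{\beta^4}\le C\gamma^2/a^2$ and $\av{\beta^2}\le C\gamma/a$. Define
\[
\nu_0=\frac{(1+\gamma)\alpha}{K}(\bar s-\gamma\alpha\sin\phi),\qquad
R=H+\frac{\partial_\theta(\nu_0q)}{q}.
\]
Then $\bar R=0$, and $J=\nu_0P-\rho j_R$ solves $\partial_\theta J=-HP$ exactly.

Equation~\eqref{eq:FH} gives $H\doteq(1+\gamma)\tilde s(\bar s-\gamma\tilde s)$, while $\partial_\theta q=-Kq\sin\phi$. The terms in $\bar s\sin\phi$ and $\sin^2\phi$ cancel in $R$, leaving
\[
\frac R{1+\gamma}\doteq\bar s\beta\tilde c-\gamma\left(2\alpha\beta\,\tilde c\sin\phi+\beta^2\tilde c^2+\frac{\alpha^2\tilde c}K\right).
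\]
By Eq.~\eqref{eq:sizes}, Lemma~\ref{l:vm} applies with $A=C(\beta^2/a+\gamma|\beta|a^{-3/2}+\gamma/a^2)$. Hence
\[
\av{\|R\|^2}\le\frac{C\gamma^2}{a^5}\le\frac{C\gamma\mu^3}{a^2}.
\]
For the leading part, $\overline{\sin\phi}=0$ gives
\[
\av{\nu_0^2}\le\frac{(1+\gamma)^2}{a^2}\av{\bar s^2+\gamma^2h(K)}\le\frac{\gamma\mu^3}{(ah_a)^2}\le\gamma\mu^3\left(1+\frac Ca\right).
\]
The triangle inequality in $L^2(P)$ now yields, with an absolute constant $C_1$,
\begin{equation}\label{eq:Tb}
T\le\gamma\mu^3(1+C_1\mu).
\end{equation}

\paragraph{Choice of parameters --}
Let $\mu_0=h(a_0)$. Since $h$ decreases continuously to zero, every pair $0<\mu\le\mu_0$, $0<\gamma\le2$ is realised by some $a\ge a_0$. We choose
\[
\mu=\min\{(B/2)^{1/3},\mu_0\},\qquad
\gamma=\min\left\{2,\ \frac{B}{\mu(D+\mu^2+C_1\mu^3)}\right\}.
\]
Equations~\eqref{eq:Fb} and~\eqref{eq:Tb} show that the budget~\eqref{eq:budget} is met. If $B\le2\mu_0^3$, then $B=2\mu^3$ and $\gamma$ equals the second entry of its minimum. Equation~\eqref{eq:Vb} gives
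\[
V\le\frac{D+\mu^2+C_1\mu^3}{B}+\frac1\mu+C=\frac DB+\frac3{(4B)^{1/3}}+\frac{C_1}2+C .
\]
If $B>2\mu_0^3$, then $\mu=\mu_0$, and either value of $\gamma$ gives $V\le D/B+C$. Multiplying by $D^2$ completes the proof of Theorem~\ref{t:path}.\qed

\subsection{A thin reversal layer}\label{a:layer}

We prove the upper bound in Theorem~\ref{t:floor}. For $0<\epsilon\le1$, take $\bm K=(0,-t(y))$ with $t=y/\epsilon+(y/\epsilon)^3$. With $X=1+|y|/\epsilon$, we have
\[
\Lambda\asymp X^3,\qquad |t'|\le\frac{CX^2}\epsilon,\qquad |t''|\le\frac{CX}{\epsilon^2},\qquad |\tilde s|=|\tilde c|\le\frac{CW^2}{X^3}.
\]
Equation~\eqref{eq:FH} reads $H\doteq(1+t')\tilde s(\bar s-t'\tilde s)+t''\tilde s$, and the right-hand side is bounded by $CW^4/(\epsilon^2X)$.

Because $|\rho'|\le\rho$, we have $1\ge\rho(y)\int e^{-|v|}dv$, that is, $\rho\le\frac12$. Thus $\av{X^{-2}}\le\epsilon$. Lemma~\ref{l:vm} and Eqs.~\eqref{eq:FH} and~\eqref{eq:lfloor} then give
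\begin{gather*}
T\le C\epsilon^{-4}\av{X^{-5}}\le C\epsilon^{-3},\qquad
F\le1+C\epsilon^{-2}\av{X^{-2}}\le C\epsilon^{-1},\\
V-2=\av{(y^2+2|y|)(1-c_0)}\le C\av{\epsilon^2X^{-1}+\epsilon X^{-2}}\le C\epsilon^2 .
\end{gather*}
Set $\epsilon=C_2(B^{-1/3}+D/B)$, with $C_2$ a large absolute constant. If $\epsilon\le1$, this state meets the budget. If $\epsilon>1$, we use Theorem~\ref{t:path} instead, which gives $V\le C\le C\epsilon^2$ because $B\ge1+D$. In both cases $V-2\le C(B^{-2/3}+D^2/B^2)$. Multiplying by $D^2$ gives the upper bound in Eq.~\eqref{eq:near}.\qed

\subsection{The point target}\label{a:point}

We prove the upper bound in Eq.~\eqref{eq:p1} using two radial families, for which $\bm s=\hu$.

\paragraph{Small budgets --}
Take $\bm K=-\gamma\bm r$ with $0<\gamma\le1$. Integration by parts gives $\av{c_0^2}=-\av{\nabla\cdot\bar{\bm s}}=\gamma\av{|\tilde{\bm s}|^2}\le\gamma$, so $F\le2\gamma$. Since $|\bm s|=1$, we have $|\tilde{\bm s}|^2\doteq-2\bar{\bm s}\cdot\tilde{\bm s}$. Equation~\eqref{eq:FH} becomes $H=(1+\gamma)(1+2\gamma)c_0\tilde c$, and so $T\le C\av{c_0^2}\le C\gamma$.

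From $\rho'=-c_0\rho$ we get $\av{rc_0}=2$ and $\av{r^2c_0}=3\av r$. Equation~\eqref{eq:sizes} gives $K\le C(1+K)c_0$. Multiplying by $r$ and averaging yields $\gamma V\le C(1+\gamma\sqrt V)$, and hence $V\le C/\gamma$.

\paragraph{Large budgets --}
Take $\bm K=-\lambda r^{3/2}\bm r$ with $\lambda\ge1$. The bound $\rho(r)\ge\rho(0)e^{-r}$ gives $\rho(0)\le1/(2\pi)$. Also $c_0(K)\ge c_0(1)$ for $r\ge1$, so $\rho\le Ce^{-r/C}$ uniformly in $\lambda$.

The matrix $M$ is diagonal in the polar basis, with $|M|\le CK/r$. The vector $\nabla^2\bm K$ is radial, with modulus at most $CK/r^2$. The terms of $H$ in Eq.~\eqref{eq:FH} that are linear in $\tilde{\bm s}$ therefore involve only its radial component, $-\tilde c$. Both $|\tilde c|$ and $|\tilde{\bm s}|^2$ are at most $CW^4/\Lambda$. The expression for $H$ is thus bounded by
\[
\frac{CW^4}{\Lambda}\left(1+\frac{K+K^2}{r^2}\right)\le CW^4\left(1+\frac K{r^2}\right).
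\]
Lemma~\ref{l:vm} and Eqs.~\eqref{eq:FH} and~\eqref{eq:pfloor} give
\[
T\le C\av{1+K/r^4},\qquad F\le C\av{1+K/r^2},\qquad V-6\le C\av{(r^2+r)/K}.
\]
Since $K=\lambda r^{5/2}$ and $r^{-3/2}$ is locally integrable in the plane, we conclude that $T,F\le C\lambda$ and $V\le6+C/\lambda$.

Let $p$ stand for $\gamma$ when $p\le1$ and for $\lambda$ when $p>1$. For every $p>0$ we now have a steady state with $T+DF\le C_3(1+D)p$ and $V\le6+C/p$. The choice $p=B/[C_3(1+D)]$ proves the upper bound in Eq.~\eqref{eq:p1}.\qed

\section{The cost of reversals near the floor}\label{a:lower}

We prove the lower bound in Theorem~\ref{t:floor}, in the units of Eq.~\eqref{eq:budget}. For an arbitrary steady state, put $s=\sin\theta$, $\omega=1+s\sgn y$ and
\[
E=V-2=\av{(y^2+2|y|)\omega}>0 .
\]
We must show that $E\ge(B^{-2/3}+D^2/B^2)/C$. Since $B\ge1+D$, we may assume that $E$ is below a small absolute constant.

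Equation~\eqref{eq:test} with $f=f(y)$ shows that the marginal density $\varrho$ of $y$ satisfies $|\varrho'|\le\varrho$. As before, $\varrho\le\frac12$. Since $V\le3$, the interval $[-3,3]$ has probability at least $2/3$, so $\varrho\ge1/9$ somewhere in it. It follows that $\varrho\ge\varrho_0=e^{-4}/9$ on $[-1,1]$.

For $0<\delta\le\frac12$, let $b(y)$ be smooth, even and nonincreasing in $|y|$, equal to $1$ for $|y|\le\delta$ and to $0$ for $|y|\ge2\delta$, with $|b'|\le C/\delta$. Then $b's=|b'|(1-\omega)$, and $\av{\omega\mathbf 1_{|y|\ge\delta}}\le E/(2\delta)$. Hence
\[
\av{b's}\ge2\varrho_0-\frac{CE}{\delta^2}\ge\varrho_0
\]
for $\delta=C_4\sqrt E$, with $C_4$ a large absolute constant. This choice is allowed because $E$ is small.

Equation~\eqref{eq:score} now gives $\varrho_0\le-\av{bs\,\partial_y\ln P}\le\sqrt{2\delta F}$. Next, let $g(y)=\int_0^yb$ and take $f=gs$ in Eq.~\eqref{eq:test}. Using $g^2\le2\delta|y|$ and $\cos^2\theta\le2\omega$, we find
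\[
\varrho_0\le\av{bs^2+b's}=-\av{\nu g\cos\theta}\le\sqrt{2\delta E\,T}.
\]
Thus $F\ge E^{-1/2}/C$ and $T\ge E^{-3/2}/C$. Since $T\le B$ and $F\le B/D$, the claim follows.\qed

\section{Weakly localised states}\label{a:dilate}

We return to the units of the main text, and prove Eq.~\eqref{eq:p3} and the upper bound in Theorem~\ref{t:weak}. The idea is to start from a solution without translational diffusion and enlarge it until diffusion is a small correction.

\begin{lemma}\label{l:dil}
Let $P_0(\bm y,\theta)>0$ be a smooth probability density with finite second moment $V_0$, and let $J_0$ satisfy $\hu\cdot\nabla P_0+\partial_\theta J_0=0$. Suppose that $J_0$, $\partial_\theta P_0$ and the spatial derivatives of $P_0$ of orders zero to three are bounded in modulus by a constant times $\min_\theta P_0$. Put $T_0=\int J_0^2/P_0$ and $F_0=\int|\nabla P_0|^2/P_0$. Then, for fixed $D$ and all large $L$, there is a steady state with
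\[
\sigma^2=L^2V_0,\qquad L^2\Sc=T_0+DF_0+O(1/L),\qquad \sup|\Omega|\le\sup|\partial_\theta\ln P_0|+O(1/L).
\]
\end{lemma}

\begin{proof}
Let $\epsilon=D/L$, $\rho_0=\int P_0\,d\theta$ and $P_\epsilon=P_0+(\epsilon/\pi)\,\hu\cdot\nabla\rho_0$. This has marginal $\rho_0$ and is positive for small $\epsilon$. Moreover,
\[
\hu\cdot\nabla P_\epsilon-\epsilon\nabla^2P_\epsilon+\partial_\theta J_0=\epsilon\left[\frac1\pi(\hu\cdot\nabla)^2\rho_0-\nabla^2P_\epsilon\right].
\]
The right-hand side is $O(\epsilon)\min_\theta P_0$. Its angular integral vanishes, because $\int(\hu\cdot\nabla)^2d\theta=\pi\nabla^2$. Subtracting its angular primitive from $J_0$ gives a periodic current $J_\epsilon=J_0+O(\epsilon)P_0$, which solves the stationary equation with diffusivity $\epsilon$.

The pair $P=L^{-n}P_\epsilon(\bm y/L,\theta)$, $J=L^{-n-1}J_\epsilon(\bm y/L,\theta)$ then solves Eq.~\eqref{eq:fp} with diffusivity $D$. The estimates follow because $P_\epsilon$ and its first derivatives differ from those of $P_0$ by $O(\epsilon)P_0$.
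\end{proof}

We apply the lemma with the probability density
\[
G(\bm y)\propto\exp\left(k^2-k\sqrt{k^2+|\bm y|^2}\right).
\]
For fixed $k$, all derivatives of $\ln G$ are bounded, so both choices below satisfy the hypotheses. As $k\to\infty$ the exponent decreases to $-|\bm y|^2/2$, while $|\nabla\ln G|\le|\bm y|$. By dominated convergence, the second moment and the Fisher information of $G$ both tend to $n$.

\paragraph{Isotropic headings --}
Take $P_0=G/(2\pi)$ and $J_0=\hu_\perp\cdot\nabla G/(2\pi)$. Then $T_0=F_0/2$, and the torque tends to zero uniformly as $L\to\infty$. Letting $L\to\infty$ and then $k\to\infty$ gives $\Sc\sigma^2\to n^2\De$. This completes the proof of Theorem~\ref{t:weak}.

\paragraph{Circular orbits --}
For $n=2$ and a radius $r_0>0$, take $P_0=G(\bm r-r_0\hu_\perp)/(2\pi)$ and $J_0=-P_0/r_0$. This pair is admissible because $\partial_\theta P_0=r_0\,\hu\cdot\nabla P_0$. The same limits give
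\[
\Sc\sigma^2\to(r_0^{-2}+2D)(r_0^2+2),
\]
which equals $(1+2\sqrt D)^2$ at $r_0=D^{-1/4}$.

Finally, for either choice and any $\delta>0$, the value $L^2=(T_0+DF_0+\delta)/S$ meets the budget when $S$ is small. Hence $\limsup_{S\to0}S\sigma_*^2\le(T_0+DF_0)V_0$. Letting $k\to\infty$ proves Eq.~\eqref{eq:p3}.\qed

\end{document}
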